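\documentclass[reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,geometry,hyperref}
\numberwithin{equation}{section}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\Normal}{\mathcal{N}}
\newcommand{\dK}{d_{\mathrm K}}
\newcommand{\dW}{d_{\mathrm W}}
\newcommand{\distto}{\xrightarrow{\,\mathrm d\,}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\begin{document}
\title[The chi-squared test with finite inventory]{The chi-squared test with finite inventory:\\ a Berry--Esseen theorem for all stock levels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the chi-squared statistic of an A/B test whose two groups buy from a shared inventory. Bohle, Marynych and Meiners found its limiting law for $n$ visitors and one rare good with a stock of order $\sqrt n$. We allow any fixed number of rare goods, with demand that depends on the past only through the set of goods in stock. Under a non-degeneracy condition and finite second moments, we approximate the law of the statistic, uniformly over all stock levels, by that of an explicit function of finitely many Gaussian vectors. With finite third moments the error in Kolmogorov distance is $O(n^{-1/2})$, and this order is optimal. As consequences, the known noncentral chi-squared formula extends to stocks of size $o(n^{3/4})$ and in general no further, and non-Gaussian fluctuations can appear when the stock matches the expected demand. The proofs rest on a Wasserstein estimate for a random walk stopped on leaving a box.
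\end{abstract}

\maketitle

\section{Introduction}

To compare two versions of its website, an online shop typically assigns each visitor to one of them at random and applies the chi-squared test to the numbers of buyers. If both versions sell from the same stock, a purchase in one group changes what later visitors in both groups can buy. The classical null distribution then need not apply.

Bohle, Marynych and Meiners \cite{BMM} quantified this effect. Their model has $n$ visitors and one rare good with a regularly varying stock $c_n$. The two versions act identically once this good is sold out. Their main result \cite[Theorem 3.1]{BMM} says that $c_n/\sqrt n\to d_\infty<\infty$ implies
\begin{equation}\label{eq:BMM}
\chi^2\distto\bigg(\Normal+\frac{d_\infty(p_1-p_0)\sqrt{p(1-p)}}{m\sqrt{p_\theta(1-p_\theta)}}\bigg)^{2}.
\end{equation}
Here $\Normal$ is standard normal, $p$ is the probability of seeing version $1$, and $m$ is the mean demand for the rare good. The conversion rates are $p_0,p_1$ before the sell-out and $p_\theta$ after it.

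\begin{example}[Ranking experiment, take 1]\label{Exa:ranking}
The running example of \cite{BMM} compares two ranking algorithms, with
\[
p=\tfrac12,\quad p_0=0.052,\quad p_1=0.09,\quad p_\theta=0.05,\quad m=0.042,\quad d_\infty=\tfrac12 .
\]
The algorithms do equally well on separate inventories. Yet by \eqref{eq:BMM}, a test of nominal level $5\%$ rejects with limiting probability $0.1795\ldots$ The limit theorem does not say how fast this value is approached. It also does not cover a larger stock, or several rare goods that visitors substitute for one another.
\end{example}

Theorem \ref{Thm:main} settles these three points together. It holds for any fixed number of rare goods and lets the versions differ at every stage, provided that the demand is non-degenerate, has finite variance, and depends on the past only through the set of goods in stock. It bounds the Kolmogorov distance between the law of $\chi^2$ and an explicit law by a quantity that tends to $0$ and \emph{does not depend on the stock}. With finite third moments the bound is $C/\sqrt n$. This order is optimal already in the setting of \eqref{eq:BMM}, and \eqref{eq:BMM} itself is a special case of Corollary \ref{Cor:small}.

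The closest earlier work remains \cite{BMM}. Besides \eqref{eq:BMM}, it gives a Gaussian functional limit theorem for larger stocks of one good, without a rate and excluding the critical stock level. Johari et al.\ \cite{JLMW} prove a central limit theorem for the naive estimator in a different model, in which booked items return and the inventory is an ergodic Markov chain. Liao and Kroer \cite{LK} study limit laws of degenerate market equilibria. Substitution after stock-outs is a standard topic in inventory theory \cite{MvR}.

For a single boundary, error bounds for renewal counts and stopped sums go back to Englund \cite{Englund} and Malinovskii \cite{Mal}. Limit theorems for several boundaries appear in multidimensional renewal theory \cite{Hunter,KT}. We need one bound for several successive stopping times that stays uniform when boundaries are reached almost simultaneously. General estimates for sums whose index fluctuates on the scale $\sqrt n$ give only the rate $n^{-1/4}$, cf.\ \cite{LR}. Lemma \ref{Lem:stop} avoids this loss.

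\section{Model assumptions}

The shop offers $K\in\N$ rare goods, labeled by $[K]=\{1,\ldots,K\}$, with initial stock $c\in\N_0^K$. All other goods are in unlimited supply. Let $R_k$ be the stock left after $k$ visitors, so that $R_0=c$. Visitor $k\le n$ sees version $I_k\in\{0,1\}$, and $Z_k\in\{0,1\}$ indicates whether this visitor buys something. We write $e_j$ for the $j$th unit vector and $|\cdot|$ for the Euclidean norm. Inequalities and minima of vectors are taken coordinatewise.

\begin{itemize}
\item[(B1)] For each $A\subseteq[K]$ there is a random triple $(I,\zeta^A,D^A)$ in $\{0,1\}^2\times\N_0^K$ with $\Prob(I=1)=p\in(0,1)$, $\E|D^A|^2<\infty$ and $D^A_j=0$ for $j\notin A$. Given the past, visitor $k$ draws a triple $(I_k,\zeta_k,D_k)$ from the law belonging to $A=\{j:R_{k-1,j}>0\}$.
\item[(B2)] If $D_k\le R_{k-1}$, then $R_k=R_{k-1}-D_k$ and $Z_k=\zeta_k$. Otherwise a \emph{rationing rule} chooses $Z_k$ and an integer vector $R_{k-1}-R_k$ between $0$ and $D_k\wedge R_{k-1}$. The rule may use $k$, $R_{k-1}$, the visitor's triple and independent randomness.
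\item[(B3)] For each $A$ we have $\Prob(I=i,\zeta^A=z,D^A=0)>0$ for all $i,z\in\{0,1\}$, and $\Prob(D^A=e_j)>0$ for all $j\in A$.
\end{itemize}
These assumptions have the following meaning.

\noindent(B1): The visitor requests the basket $D_k$ of rare goods, and $\zeta_k$ indicates the intention to buy anything at all. No relation is imposed between the demand laws for different sets $A$.

\noindent(B2): A feasible request is served. A visitor who asks for too much may, for instance, take what is left or leave.

\noindent(B3): In both groups some visitors buy nothing and some buy only unlimited goods. Each available rare good is sometimes requested as a single unit, so that its last item can be sold.

We use the following notation.
\begin{itemize}
\item We set $Y^A=(I,(1-I)\zeta^A,I\zeta^A)$ and $X^A=(1,D^A,Y^A)\in\R^{K+4}$. The first $K+1$ coordinates, numbered $0,\ldots,K$, form the \emph{resource part}. Resource $0$ is the supply of visitors. The last three coordinates form the \emph{table part}.
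\item The mean and the covariance matrix of $X^A$ are $m^A$ and $\Sigma^A$. Further, $a^A=\E Y^A$, $b=a^{\varnothing}$ and $p_{i,A}=\Prob(\zeta^A=1\mid I=i)$. If $K=1$, we abbreviate $a=a^{\{1\}}$, $m=\E D^{\{1\}}$, $p_i=p_{i,\{1\}}$ and $\bar p=pp_1+(1-p)p_0$.
\item $\dK$ is the supremum distance between distribution functions. $\dW$ is the Wasserstein distance, that is, the minimal expected distance under a coupling, or equivalently the maximal difference in expectation over $1$-Lipschitz functions.
\item Unless stated otherwise, constants $C$ depend only on $K$ and the laws in (B1). They do not depend on $n$, $c$ or the rationing rule.
\end{itemize}

\begin{example}[Ranking experiment, take 2]\label{Exa:BMM}
In \cite{BMM}, a visitor in group $i$ requests $\xi$ unlimited and $\eta$ rare items, where $(\xi,\eta)$ has a law $\mu_i$ charging every point of $\{0,1\}^2$. After the sell-out the visitor requests $\theta$ unlimited items, whatever the group. A visitor who asks for too much takes the remaining stock with probability $q$ and leaves otherwise. This is the case $K=1$ with $D^{\{1\}}=\eta$, $\zeta^{\{1\}}=\1_{\{\xi+\eta>0\}}$ and $\zeta^\varnothing=\1_{\{\theta>0\}}$. Assumption (B3) holds as soon as $0<p_\theta<1$, which \eqref{eq:BMM} requires as well. Example \ref{Exa:ranking} also satisfies (B1)--(B3), with $\eta\le1$.
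\end{example}

\section{Testing for the higher conversion rate}

The $2\times2$ contingency table is determined by the size of group $1$ and the numbers of buyers in the two groups, that is, by
\[
W_n=\sum_{k=1}^n\big(I_k,(1-I_k)Z_k,I_kZ_k\big).
\]
With $v=v_0+v_1$, put
\[
h(u,v_0,v_1)=\frac{v_1-uv}{\sqrt{u(1-u)v(1-v)}}\quad\text{if }0<u,v<1,
\]
and $h=0$ otherwise. Pearson's statistic is $\chi^2=T_n^2$, where $T_n=\sqrt n\,h(W_n/n)$. The sign of $T_n$ tells which group has the higher empirical conversion rate, so results on $T_n$ cover one-sided tests too.

\subsection{The approximating law}

A \emph{state} is a vector $x=(x_0,\ldots,x_K)\in[0,\infty)^{K+1}$ of remaining resources. It is an \emph{$A$-state} if $x_j=0$ for all $j\in[K]\setminus A$. For an $A$-state $x$ and $y\in\R^{K+4}$, define
\begin{equation}\label{eq:H}
H(y)=\min_{j\in A\cup\{0\}}\frac{x_j-y_j}{m_j^A},\qquad \Psi(y)=y+H(y)\,m^A,\qquad t=H(0).
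\end{equation}
Thus $\Psi$ moves $y$ along the mean direction until a resource is exactly used up. An \emph{$A$-step} from $x$ draws a fresh centered Gaussian vector $G$ with covariance $\Sigma^A$ and forms $\Psi(\sqrt t\,G)$. The resource part of this vector is subtracted from $x$, and its table part is added to a running table. The result is an $A$-state that vanishes at some $j\in A\cup\{0\}$.

The \emph{Gaussian cascade} starts from the state $(n,c)$ and the zero table. It performs $A$-steps, each time with $A=\{j\in[K]:x_j>0\}$, until $x_0=0$. This takes at most $K+1$ steps. We call the final table $\widehat W_n$ and set $\widehat T_n=\sqrt n\,h(\widehat W_n/n)$.

Taking $G=0$ in every step gives the \emph{fluid table}
\[
w_n=\sum_A t_A\,a^A,\qquad\text{where}\quad \sum_A t_A=n.
\]
Here $t_A$ is the value of $t$ in the $A$-step, and $t_A=0$ if there is no such step.

For $K=1$ the cascade is given by
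\begin{equation}\label{eq:K=1}
\widehat W_n=sa+\sqrt t\,G_Y+(n-s)b+\sqrt{n-s}\,G',\qquad t=n\wedge\frac cm,\qquad s=n\wedge\frac{c-\sqrt t\,G_D}{m},
\end{equation}
where $(G_D,G_Y)$ and $G'$ are independent centered Gaussian vectors with the covariances of $(D^{\{1\}},Y^{\{1\}})$ and $Y^\varnothing$.

\subsection{A uniform error bound for the chi-squared statistic}

Let
\[
\varepsilon_n=1+\max_A\E\big[|D^A|^2(|D^A|\wedge\sqrt n)\big].
\]
By dominated convergence, $\varepsilon_n=o(\sqrt n)$. If all $D^A$ have finite third moments, then $\varepsilon_n$ is bounded.

\begin{theorem}\label{Thm:main}
Assume (B1)--(B3). For all $n\in\N$, all $c\in\N_0^K$ and every rationing rule,
\[
\dK(\chi^2,\widehat T_n^{\,2})\le 2\,\dK(T_n,\widehat T_n)\le \frac{C\varepsilon_n}{\sqrt n}.
\]
\end{theorem}

The order $n^{-1/2}$ cannot be improved, even for bounded demand.

\begin{proposition}\label{Prop:sharp}
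In Example \ref{Exa:BMM}, let $p=p_\theta=\frac12$ and $c=\lfloor\sqrt n\rfloor$. Let $\mu_0$ be uniform on $\{0,1\}^2$, and let $\mu_1$ be the equal mixture of $\mu_0$ and the point mass at $(0,2)$. Write $\chi^2_{[q]}$ for the statistic under the rule with parameter $q$. Then
\[
\liminf_{n\to\infty}\sqrt n\,\dK(\chi^2_{[0]},\chi^2_{[1]})>0 .
\]
Hence no approximation that ignores the rationing rule, as the cascade and \eqref{eq:BMM} do, has error $o(n^{-1/2})$ for both rules.
\end{proposition}

\subsection{Explicit limiting laws}

Now let the stock $c=c_n$ depend on $n$. We start with small stocks and the assumption, made in \cite{BMM}, that the versions convert equally well once all rare goods are gone:
\begin{equation}\label{eq:equal}
p_{0,\varnothing}=p_{1,\varnothing}=p_\theta .
\end{equation}
Define
\[
\delta_n=\sqrt{\frac{p(1-p)}{n\,p_\theta(1-p_\theta)}}\ \sum_A t_A\,(p_{1,A}-p_{0,A}).
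\]
If $K=1$ and $c_n\le nm$, then $t_{\{1\}}=c_n/m$. In that case $\delta_n$ is the shift in \eqref{eq:BMM} with $c_n/\sqrt n$ in place of $d_\infty$.

\begin{corollary}\label{Cor:small}
Assume (B1)--(B3), \eqref{eq:equal} and $|c_n|=o(n)$. Then $T_n-\sqrt n\,h(w_n/n)\distto\Normal$. Moreover, the error $r_n=\dK(\chi^2,(\Normal+\delta_n)^2)$ has the following properties.
\begin{itemize}
\item[(a)] If $|c_n|=o(n^{3/4})$, then $r_n\to0$.
\item[(b)] If $K=1$ and $(p_1-p_0)(\bar p-p_\theta)(1-2p_\theta)\ne0$, then $r_n\to0$ only if $c_n=o(n^{3/4})$.
\item[(c)] If $K=1$ and $c_n=O(\sqrt n)$, then $r_n=O(\varepsilon_n/\sqrt n)$.
\end{itemize}
\end{corollary}

The next result lists all possible limits for one rare good, since every sequence $(c_n)$ has a subsequence that meets its hypotheses.

\begin{corollary}\label{Cor:one}
Assume (B1)--(B3) and $K=1$. Suppose that $\lambda_n=1\wedge\frac{c_n}{nm}\to\lambda$ and $(c_n-nm)/\sqrt n\to\beta\in[-\infty,\infty]$. Then
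\[
T_n-\sqrt n\,h\big(b+\lambda_n(a-b)\big)\distto\nabla h\big(b+\lambda(a-b)\big)\cdot\Big(\sqrt\lambda\,G_Y+\sqrt{1-\lambda}\,G'+\frac Vm(a-b)\Big),
\]
where
\[
V=\begin{cases}-\sqrt\lambda\,G_D&\text{if }\beta=-\infty,\\ \min\{0,\beta-G_D\}-\min\{0,\beta\}&\text{if }\beta\in\R,\\ 0&\text{if }\beta=\infty.\end{cases}
\]
The limit fails to be normal exactly when $\beta\in\R$ and $\nabla h(a)\cdot(a-b)\neq0$. Under \eqref{eq:equal}, the last condition is equivalent to $p_0\ne p_1$.
\end{corollary}

The cases with $\lim c_n/n\neq m$ correspond to the Gaussian regimes of \cite[Theorem 3.9]{BMM}.\footnote{In the arXiv version of \cite{BMM} the critical value of $c_n/n$ is printed as $1/m$. Since the stock lasts for about $c_n/m$ visitors, it should read $m$.} The critical case is not treated there.

\begin{example}[Ranking experiment, take 3]
In Example \ref{Exa:ranking} with $c_n=\lfloor\sqrt n/2\rfloor$, the false-positive probability is $0.1795\ldots+O(n^{-1/2})$. Corollary \ref{Cor:small}(b) applies as well. So among stocks $c_n=o(n)$, the approximation of $\chi^2$ by $(\Normal+\delta_n)^2$ is valid in Kolmogorov distance exactly when $c_n=o(n^{3/4})$.
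\end{example}

\begin{example}[Testing a sold-out page]
Suppose that $K=1$ and that the versions differ only in what they show after the sell-out, so that $(\zeta^{\{1\}},D^{\{1\}})$ is independent of $I$. Let the shop stock its expected demand, $c_n=\lceil nm\rceil$. Then $h(a)=0$, and $\nabla h(a)\cdot G_Y$ is standard normal and independent of $G_D$. Corollary \ref{Cor:one} gives
\[
\chi^2\distto\big(\Normal+\varrho\max\{\Normal',0\}\big)^2,\qquad
\varrho=\frac{p_{1,\varnothing}-p_{0,\varnothing}}{m}\sqrt{\frac{p(1-p)\operatorname{Var}D^{\{1\}}}{\bar p(1-\bar p)}},
\]
with an independent standard normal $\Normal'$. The noncentrality is now random.
\end{example}

\subsection{A joint approximation of the group sizes and the numbers of purchases}

Theorem \ref{Thm:main} is derived from an estimate for the whole table.

\begin{theorem}\label{Thm:table}
Assume (B1)--(B3). For all $n\in\N$, all $c\in\N_0^K$ and every rationing rule,
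\[
\dW(W_n,\widehat W_n)\le C\varepsilon_n .
\]
\end{theorem}

The tables are not normalized here. With finite third moments, they can therefore be coupled so that on average they differ by a bounded number of visitors.

\section{Proofs}

The experiment splits into at most $K+1$ phases during which the set of goods in stock is constant. We first compare one phase with one step of the cascade and then join the phases. After that we pass from the Wasserstein distance to the Kolmogorov distance.

\subsection{Stopping time analysis}

Fix $A$ and drop it from the notation. In this subsection $m$ is thus the vector $m^A$, and $G$ is centered Gaussian with covariance $\Sigma^A$. Let $X_1,X_2,\ldots$ be independent copies of $X$, and put $S_k=X_1+\dots+X_k$, $M_k=S_k-km$ and $\bar X=X-m$.

Let $\mathcal V$ be the linear span of the differences of atoms of $X$. Then $\bar X\in\mathcal V$ almost surely, and $G$ is a non-degenerate Gaussian vector in $\mathcal V$. Choose a basis $v_1,\ldots,v_d$ of $\mathcal V$ consisting of such differences. Let $U=\sum_iu_iv_i$, where the $u_i$ are independent, uniform on $[0,1]$ and independent of the walk. Put $r=\sum_i|v_i|$ and $\varphi^*(y)=\sup_{|z|\le r}|\varphi(y+z)|$.

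The first lemma is an integration by parts. It uses the classical extraction of a Bernoulli part from a discrete law, see \cite{DM}.

\begin{lemma}\label{Lem:parts}
Let $\varphi$ be a bounded $C^1$ function with bounded gradient. For $k\in\N_0$ and $v\in\mathcal V$,
\[
\big|\E\,\partial_v\varphi(M_k+U)\big|\le\frac{C|v|}{\sqrt{k+1}}\,\big(\E\,\varphi^*(M_k)^{4/3}\big)^{3/4}.
\]
\end{lemma}

\begin{proof}
By linearity it suffices to treat a basis vector, say $v=v_1$. There are atoms $y$ and $y+v$ of $X$, each of mass at least $\kappa/2$ for some $\kappa>0$. Generate each $X_i$ by taking, with probability $\kappa$, one of these two atoms according to a fair coin, and by drawing from the remaining law otherwise. Then
\[
M_k+U=Q+(B+u_1)v,\qquad B=b_1+\dots+b_N,
\]
where $N\sim\mathrm{Bin}(k,\kappa)$, and where $u_1$, the fair coins $b_1,b_2,\ldots\in\{0,1\}$ and the pair $(Q,N)$ are independent. Integration over $u_1$ gives
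\begin{align*}
\E\,\partial_v\varphi(M_k+U)&=\E\big[\varphi(Q+(B+1)v)-\varphi(Q+Bv)\big]\\
&=2\,\E\big[(2b_{N+1}-1)\,\varphi(Q+(B+b_{N+1})v)\big].
\end{align*}
By exchangeability of the coins, $2b_{N+1}-1$ may be replaced by $\bar b=(N+1)^{-1}\sum_{i\le N+1}(2b_i-1)$. The argument of $\varphi$ lies within distance $r$ of $M_k$, and
\[
\E\,\bar b^{\,4}\le3\,\E(N+1)^{-2}\le 6\,\E\frac1{(N+1)(N+2)}\le\frac{6}{\kappa^2(k+1)(k+2)}.
\]
H\"older's inequality finishes the proof.
\end{proof}

Bounds of the next type are classical, cf.\ \cite{Sweeting}. We give a short proof by Lindeberg's method. In this lemma and the following one it suffices to consider smooth $1$-Lipschitz test functions $g$ whose second and third derivatives are bounded by $C$. Indeed, mollification on the unit scale changes a $1$-Lipschitz function by at most $1$.

\begin{lemma}\label{Lem:fixed}
For $k\in\N$ we have $\dW(M_k,\sqrt k\,G)\le C\varepsilon_k$.
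\end{lemma}

\begin{proof}
We may assume $k\ge5$. Put $l=\lfloor(k-1)/4\rfloor$. Add two independent copies of $U$ to both vectors, at a cost of at most $4r$, and replace the centered summands by copies of $G$ one at a time.

At a given replacement, let $Q$ be the sum of all other terms. Among the other $k-1$ summands, at least $2l$ are of the same kind. So $Q$ contains two independent blocks, which are both distributed as $M_l+U$ or both as $\sqrt l\,G$. The operator $P$ of averaging over one block satisfies $\|\partial_vP\varphi\|_\infty\le C|v|k^{-1/2}\|\varphi\|_\infty$ for $v\in\mathcal V$, by Lemma \ref{Lem:parts} or by Gaussian integration by parts. Hence $\tilde g(y)=\E g(y+Q)$ satisfies
\[
\|\partial_v^2\tilde g\|_\infty\le C|v|^2k^{-1/2},\qquad\|\partial_v^3\tilde g\|_\infty\le C|v|^3k^{-1}\qquad(v\in\mathcal V).
\]
The first two moments of $\bar X$ and $G$ agree. By Taylor's formula, each of the $k$ replacements therefore costs at most $Ck^{-1}\big(\E[|\bar X|^2(|\bar X|\wedge\sqrt k)]+\E|G|^3\big)\le C\varepsilon_k/k$.
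\end{proof}

Now fix an $A$-state $x$ with $x_j>0$ for all $j\in A\cup\{0\}$, and recall $H$, $\Psi$ and $t$ from \eqref{eq:H}. The maps $H$ and $\Psi$ are Lipschitz with constants that do not depend on $x$. Let
\[
\sigma=\min\{k:S_{k,j}\ge x_j\text{ for some }j\in A\cup\{0\}\}.
\]
Pathwise, $M_\sigma-M_{\lceil t\rceil}$ can be of order $t^{1/4}$. The two laws are much closer.

\begin{lemma}\label{Lem:stop}
Uniformly in $x$, we have $\E|X_\sigma|\le C$ and $\dW(M_\sigma,M_{\lceil t\rceil})\le C$.
\end{lemma}

\begin{proof}
For $j\in A\cup\{0\}$, the integer sequence $(S_{k,j})_k$ is nondecreasing and spends a geometric time at each level it visits. Thus every interval $J$, of length $|J|$, satisfies
\begin{equation}\label{eq:renewal}
\sum_{k\ge0}\Prob(S_{k,j}\in J)\le C(1+|J|).
\end{equation}
Conditioning on $X_k$, we obtain
\[
\E|X_\sigma|\le\sum_{j\in A\cup\{0\}}\sum_{k\ge1}\E\big[|X_k|\1_{\{x_j-X_{k,j}\le S_{k-1,j}<x_j\}}\big]\le C\,\E[|X|(1+|X|)].
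\]

For the second claim, let $g$ be a test function and $\mathcal Lg(y)=\E g(y+\bar X)-g(y)$. Take an orthonormal basis $f_1,\ldots,f_d$ of $\mathcal V$. Since $\E\bar X=0$, Taylor's formula shows that
\[
\mathcal Lg=\sum_{i=1}^d\partial_{f_i}J_i,\qquad J_i(y)=\int_0^1(1-s)\,\E\big[(\bar X\cdot f_i)\,\bar X\cdot\nabla g(y+s\bar X)\big]\,ds .
\]
The functions $J_i$ and their gradients are bounded by $C$. The stopping time $\sigma$ is bounded by $\lceil x_0\rceil$, and telescoping gives
\begin{equation}\label{eq:dynkin}
\E g(M_\sigma+U)-\E g(M_{\lceil t\rceil}+U)=\sum_{k\ge0}\E\big[\mathcal Lg(M_k+U)\,(\1_{\{\sigma>k\}}-\1_{\{k<t\}})\big].
\end{equation}
The resource coordinates are monotone and $H(S_k)=H(M_k)-k$. Therefore $\{\sigma>k\}=\{H(M_k)>k\}$. This event depends on $M_k$ alone, which will allow us to integrate by parts.

Fix a smooth $\psi:\R\to[0,1]$ that equals $0$ on $(-\infty,-1]$ and $1$ on $[1,\infty)$, and set
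\[
\omega_k(y)=\prod_{j\in A\cup\{0\}}\psi\Big(\frac{x_j-y_j}{m_j}-k\Big)-\1_{\{k<t\}} .
\]
Then $|\omega_k|+|\nabla\omega_k|\le C$. Outside the event $F_k=\{|H(S_k)|\le1+r\operatorname{Lip}(H)\}$ we have
\[
\omega_k(M_k+U)=\1_{\{\sigma>k\}}-\1_{\{k<t\}}\qquad\text{and}\qquad\nabla\omega_k(M_k+U)=0 .
\]
On $F_k$, some $S_{k,j}$ with $j\in A\cup\{0\}$ lies within a bounded distance of $x_j$. So $\sum_k\Prob(F_k)\le C$ by \eqref{eq:renewal}. Up to an error of at most $C$, the right-hand side of \eqref{eq:dynkin} thus equals
\begin{equation}\label{eq:div}
\sum_{k\ge0}\sum_{i=1}^d\E\,\partial_{f_i}(\omega_kJ_i)(M_k+U).
\end{equation}

Suppose that $\omega_k(y)\ne0$. If $k<t$, then $H(y)<k+1$. If $k\ge t$, then $H(y)>k-1$. In both cases $|k-t|\le1+|H(y)-H(0)|\le C(1+|y|)$. Consequently,
\[
(\omega_kJ_i)^*(M_k)\le C\,\1_{\{|k-t|\le C(1+|M_k|)\}} .
\]
Apply Lemma \ref{Lem:parts} and Chebyshev's inequality. With $l=k+1$ and $t'=t+1$, the modulus of \eqref{eq:div} is at most
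\[
C\sum_{l\ge1}l^{-1/2}\Big(1\wedge\frac{l}{(l-t')^2}\Big)^{3/4}.
\]
If $l\notin[t'/2,2t']$, then $|l-t'|\ge l/2$ and the summand is at most $Cl^{-5/4}$. The other summands add up to at most
\[
\frac{C}{\sqrt{t'}}\sum_{l\in\mathbb Z}\Big(1\wedge\frac{\sqrt{t'}}{|l-t'|}\Big)^{3/2}\le C .
\]
Hence \eqref{eq:dynkin} is bounded by $C$ in modulus. Removing $U$ costs at most $2r$.
\end{proof}

We return to the shop. Let $x$ as above be an integer state with $x_0\le n$, and start with stock $(x_1,\ldots,x_K)$ and $x_0$ visitors to come. Let $\tau$ be the first time at which a resource in $A\cup\{0\}$ is exhausted. Let $\Delta\in\R^{K+4}$ record the resources consumed and the table accumulated up to and including time $\tau$.

\begin{lemma}\label{Lem:phase}
Uniformly in $x$ and the rationing rule, $\dW(\Delta,\Psi(\sqrt t\,G))\le C\varepsilon_n$.
\end{lemma}

\begin{proof}
Use $X_1,X_2,\ldots$ as the requests up to time $\tau$. The visitors before $\sigma$ are served in full and exhaust no resource, so $\tau\ge\sigma$. If $\tau>\sigma$, then $S_{\sigma,j}\ge x_j$ for some $j\in A$, and at most $X_{\sigma,j}$ items of good $j$ remain after time $\sigma$. Up to time $\tau$, every later request equal to $e_j$ is served. So $\tau-\sigma$ is at most the waiting time for $X_{\sigma,j}$ such requests. By (B3) and Lemma \ref{Lem:stop}, $\E[\tau-\sigma]\le C\,\E|X_\sigma|\le C$.

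As $|X_k|\ge1$, the actual contribution of visitor $k$ to $\Delta$ has norm at most $C|X_k|$. Wald's identity gives
\[
\E|\Delta-S_\sigma|\le C\,\E\sum_{k=\sigma}^\tau|X_k|=C\big(\E|X_\sigma|+\E[\tau-\sigma]\,\E|X|\big)\le C .
\]
Next, $H(S_{\sigma-1})>0\ge H(S_\sigma)$ implies $|H(S_\sigma)|\le C|X_\sigma|$. Since $\Psi(M_\sigma)-S_\sigma=H(S_\sigma)m$, it follows that $\E|\Delta-\Psi(M_\sigma)|\le C$. Finally, $\lceil t\rceil\le n$ and $\sqrt{\lceil t\rceil}-\sqrt t\le1$, so Lemmas \ref{Lem:fixed} and \ref{Lem:stop} yield $\dW(M_\sigma,\sqrt t\,G)\le C\varepsilon_n$. The claim follows because $\Psi$ is Lipschitz.
\end{proof}

\subsection{Proof of Theorem \ref{Thm:table}}

Let $\widehat F(x)$ be the law of the final table of the cascade started from the state $x$, and let $w(x)$ be the corresponding fluid table. From two nearby states the goods may sell out in different orders. The next lemma shows that this has little effect.

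\begin{lemma}\label{Lem:Lip}
For all states $x$ and $z$, both $\dW(\widehat F(x),\widehat F(z))$ and $|w(x)-w(z)|$ are at most $C(1+|x-z|)$.
\end{lemma}

\begin{proof}
If an $A$-state vanishes at some $j\in A\cup\{0\}$, then $t=0$ and an $A$-step does nothing. From any $A$-state, we may therefore run the cascade by first making an $A$-step and then continuing as usual.

We prove the bound for $A$-states by induction on $|A|$. It holds for two $A$-states that vanish at a common $j\in A\cup\{0\}$. Indeed, if $j=0$ both tables are zero, and if $j\in A$ the induction hypothesis applies. For $A=\varnothing$ only the first case occurs.

For general $A$-states $x$ and $z$, make the $A$-step with the same $G$. The two values of $t$ differ by at most $C|x-z|$, so their square roots differ by at most $1+C|x-z|$. The two increments therefore differ by at most $C(1+|x-z|)(1+|G|)$. The new states satisfy $x'_j=0$ and $z'_l=0$ for some $j,l\in A\cup\{0\}$. Let $z''$ be $z'$ with its $j$th coordinate set to $0$. Then $x'$ and $z''$ both vanish at $j$, while $z''$ and $z'$ both vanish at $l$. Each of these pairs is at distance at most $|x'-z'|$. Hence $\dW(\widehat F(x'),\widehat F(z'))\le C(1+|x'-z'|)$, and averaging over $G$ completes the induction. The same argument with $G=0$ applies to $w$.
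\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm:table}]
Let $F(x)$ be the law of the true table from an integer state $x$ with $x_0\le n$. We show $\dW(F(x),\widehat F(x))\le C\varepsilon_n$, for all rationing rules at once, by induction on the number of goods in stock. If $x_0=0$, the two laws coincide.

Otherwise, run the first phase. It ends with no visitors left or with fewer goods in stock. By the Markov property and the induction hypothesis, running the cascade from then on in place of the true process changes the law of the table by at most $C\varepsilon_n$ in $\dW$. Next, couple $\Delta$ with the first increment $\widehat\Delta$ of the cascade as in Lemma \ref{Lem:phase}. By Lemma \ref{Lem:Lip}, replacing $\Delta$ by $\widehat\Delta$ costs at most $C(1+\E|\Delta-\widehat\Delta|)\le C\varepsilon_n$. The resulting law is $\widehat F(x)$.
\end{proof}

About a visitor's contribution to the table, this proof and its lemmas used only that it takes finitely many values. We shall apply the theorem below with slightly modified contributions.

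\subsection{Proof of Theorem \ref{Thm:main}}

Some purchase decisions do not affect the stock. Averaging over them turns the indicator of $\{T_n\le\gamma\}$ into an essentially Lipschitz function. For the general principle that smoothness upgrades a weak metric to a stronger one, see \cite{RR}. We shall use the following consequence of Pinsker's inequality. If $\Sigma$ is a fixed nonsingular covariance matrix, then every covariance matrix $\Sigma'$ satisfies
\begin{equation}\label{eq:TV}
d_{\mathrm{TV}}\big(\Normal(0,\Sigma'),\Normal(0,n\Sigma)\big)\le C_\Sigma\,\|\Sigma'-n\Sigma\|/n .
\end{equation}
The first inequality of the theorem is immediate. For the second we may assume that $n$ is large.

\smallskip\noindent\emph{Step 1: a Lipschitz test function.}
The four \emph{cells} of $(u,v_0,v_1)$ are $v_1$, $u-v_1$, $v_0$ and $1-u-v_0$. If they are positive, then $v_1-uv=(1-u)v-v_0$ lies between $-(1-u)(1-v)$ and $(1-u)v$. Therefore
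\[
\sqrt{u(1-u)v(1-v)}\;\frac{\partial h}{\partial v_1}=1-u-\frac{(v_1-uv)(1-2v)}{2v(1-v)}\ge\frac{1-u}2>0 .
\]
Let $\kappa>0$ be a lower bound for all the probabilities $\Prob(I=i,\zeta^A=z,D^A=0)$. Let $\mathcal K$ be the compact set of points whose cells are at least $\kappa/4$. Choose $\vartheta>0$ such that all cells are positive on the closed $2\vartheta$-neighborhood of $\mathcal K$. On this neighborhood $|\nabla h|\le\Lambda\,\partial h/\partial v_1$ for some constant $\Lambda$.

Write $T(y)=\sqrt n\,h(y/n)$ and $e_*=(0,0,1)$. Fix $\gamma\in\R$, let $\Gamma\sim\Normal(0,\kappa n/4)$, and put $\phi(y)=\Prob(T(y+\Gamma e_*)\le\gamma)$. We claim that, uniformly in $\gamma$,
\begin{equation}\label{eq:phi}
|\phi(y)-\phi(z)|\le C(1+|y-z|)/\sqrt n\qquad\text{for }y\in n\mathcal K,\ z\in\R^3 .
\end{equation}
It suffices to consider $|y-z|\le\sqrt n$. Put $\alpha=\Lambda|y-z|$. For $|s|\le\vartheta n$, differentiation along the connecting segments gives
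\[
T(y+(s-\alpha)e_*)\le T(z+se_*)\le T(y+(s+\alpha)e_*).
\]
Since $\Prob(|\Gamma|>\vartheta n)\le C/n$ and $d_{\mathrm{TV}}(\Gamma\pm\alpha,\Gamma)\le C\alpha/\sqrt n$, this proves \eqref{eq:phi}.

\smallskip\noindent\emph{Step 2: the true table.}
Generate the visitors as follows. Each is \emph{neutral} with probability $\kappa$, independently of the past. A neutral visitor has $I=1$ and $D=0$, and buys according to a fair coin. The other visitors draw from the remaining law. Let $W'$ be the table in which every such coin is replaced by its mean $\frac12$. The coins affect neither the stock nor later visitors. Hence
\[
W_n=W'+(B-N/2)e_*,
\]
where $N\sim\mathrm{Bin}(n,\kappa)$ and, given $(W',N)$, $B\sim\mathrm{Bin}(N,\frac12)$.

Each of the four cell counts of $W'$ stochastically dominates $\mathrm{Bin}(n,\kappa/2)$. So the event $E=\{W'\in n\mathcal K,\ N\ge\kappa n/2\}$ has probability at least $1-C/n$. On $E$, the set $\{s:|s|\le\vartheta n,\ T(W'+se_*)\le\gamma\}$ is an interval by Step 1. The classical Berry--Esseen theorem for $B$, \eqref{eq:TV} and Chebyshev's inequality show that, on $E$,
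\[
\big|\Prob(T_n\le\gamma\mid W',N)-\phi(W')\big|\le C\big(n^{-1/2}+|N-\kappa n|/n\big).
\]
Thus $|\Prob(T_n\le\gamma)-\E\phi(W')|\le C/\sqrt n$.

\smallskip\noindent\emph{Step 3: the cascade.}
Let $\widehat W'$ be the cascade for the modified contributions. The modification preserves $m^A$. It changes $\Sigma^A$ only by lowering the last diagonal entry by $\kappa/4$, and noise in the last coordinate does not influence the states. Therefore $\widehat W_n$ has the law of
\[
\widehat W'+\tfrac12\sqrt{\kappa\Theta}\;\Normal e_*,\qquad\Theta=\sum_i t_i,
\]
where $t_i$ is the value of $t$ in the $i$th step and $\Normal$ is independent of $(\widehat W',\Theta)$.

The $i$th step consumes $s_i=H(\sqrt{t_i}\,G_i)$ units of resource $0$. So $\sum_is_i=n$ and $|s_i-t_i|\le C\sqrt{t_i}\,|G_i|$. Also, $t_i$ is at most the current value of $x_0$, and a step increases $x_0$ by at most $C\sqrt{x_0}\,|G_i|$. As there are at most $K+1$ steps, we obtain $\E t_i\le Cn$ and then $\E|\Theta-n|\le C\sqrt n$. By \eqref{eq:TV},
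\[
|\Prob(\widehat T_n\le\gamma)-\E\phi(\widehat W')|\le C/\sqrt n .
\]

Finally, Theorem \ref{Thm:table} for the modified contributions gives a coupling with $\E|W'-\widehat W'|\le C\varepsilon_n$. By \eqref{eq:phi} and $\Prob(W'\notin n\mathcal K)\le C/n$, we get $|\E\phi(W')-\E\phi(\widehat W')|\le C\varepsilon_n/\sqrt n$. Combining the three estimates proves the theorem. \qed

\subsection{Proofs of the corollaries and of Proposition \ref{Prop:sharp}}

Under \eqref{eq:equal} we have $b=(p,(1-p)p_\theta,pp_\theta)$ and $h(b)=0$. Differentiation gives
\begin{equation}\label{eq:score}
\nabla h(b)\cdot\big((i,(1-i)z,iz)-b\big)=\frac{(i-p)(z-p_\theta)}{\sqrt{p(1-p)p_\theta(1-p_\theta)}}\qquad(i,z\in\{0,1\}).
\end{equation}
Hence $\nabla h(b)\cdot G'$ is standard normal whenever $G'$ is centered Gaussian with the covariance of $Y^\varnothing$, and $\nabla h(b)\cdot(w_n-nb)=\sqrt n\,\delta_n$. If in addition $K=1$, then
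\begin{equation}\label{eq:segment}
h\big(b+\lambda(a-b)\big)=\lambda(p_1-p_0)\sqrt{\frac{p(1-p)}{\pi_\lambda(1-\pi_\lambda)}},\qquad\pi_\lambda=p_\theta+\lambda(\bar p-p_\theta).
\end{equation}

\begin{proof}[Proof of Corollary \ref{Cor:small}]
Along the cascade, follow the sum of the running table and $w(x)$, where $x$ is the current state. This sum starts at $w_n$ and ends at $\widehat W_n$. A step with $G=0$ would leave it unchanged. By Lemma \ref{Lem:Lip}, an actual step changes it by at most $C(1+\sqrt t\,|G|)$.

By induction over the steps with $A\ne\varnothing$, the stocks, the values of $t$ and the consumption of resource $0$ in these steps are all $O_\Prob(1+|c_n|)=o_\Prob(n)$. So with probability tending to $1$, the last step has $A=\varnothing$ and $t=n+o_\Prob(n)$. It changes the sum by exactly $\sqrt t\,G'$. Thus $(\widehat W_n-w_n)/\sqrt n\distto G'$, and Theorem \ref{Thm:table} gives the same for $W_n$. Since $w_n/n=b+O(|c_n|/n)$, the delta method proves the first assertion.

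(a) Taylor's formula gives $\sqrt n\,h(w_n/n)=\delta_n+O(|c_n|^2n^{-3/2})$. So $T_n-\delta_n\distto\Normal$. The distribution functions converge uniformly because the limit is continuous, and $r_n\to0$ follows.

(b) Under the stated condition, \eqref{eq:segment} has nonzero first and second derivatives at $\lambda=0$. Consider a subsequence on which $c_nn^{-3/4}$ is bounded away from $0$. Along it $|\delta_n|\to\infty$, while $\sqrt n\,h(w_n/n)$ has the same sign as $\delta_n$ and its distance from $\delta_n$ is bounded away from $0$. So $\Prob(\chi^2\le\delta_n^2)$ stays away from $\frac12$, whereas $\Prob((\Normal+\delta_n)^2\le\delta_n^2)\to\frac12$.

(c) Here constants may also depend on $\sup_nc_n/\sqrt n$. By Theorem \ref{Thm:main}, it suffices to show $\dK(\widehat T_n,\Normal+\delta_n)=O(n^{-1/2})$. The covariance of $G'$ is nonsingular by (B3), and $t=c_n/m=O(\sqrt n)$. We make three changes in \eqref{eq:K=1}. First replace $\sqrt{n-s}$ by $\sqrt n$. Then replace $s$ by $t-\sqrt t\,G_D/m$. Finally delete the centered Gaussian term $\sqrt t\,(G_Y-G_D(a-b)/m)$. By \eqref{eq:TV} and Chebyshev's inequality, the costs in total variation are $O(\E|s|/n)$, $O(1/n)$ and $O(t/n)$, all of which are $O(n^{-1/2})$.

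What remains is $nb+\sqrt n\,Q$ with $Q=G'+t(a-b)/\sqrt n$. The variable $\ell=\nabla h(b)\cdot Q$ has law $\Normal(\delta_n,1)$, and $\delta_n$ is bounded. By Gaussian regression, $Q$ is the sum of $\ell$ times a fixed vector and a vector $Q^\perp$ that is independent of $\ell$ and satisfies $\E|Q^\perp|^2\le C$. Outside an event of probability $O(1/n)$, Taylor's formula gives
\[
|T(nb+\sqrt n\,Q)-\ell|\le C(\ell^2+|Q^\perp|^2)/\sqrt n .
\]
For any $\gamma\in\R$, splitting according to $j\le|\ell|<j+1$ and bounding the density of $\ell$ on each piece, we find
\[
\Prob\Big(|\ell-\gamma|\le\frac{C(\ell^2+|Q^\perp|^2)}{\sqrt n}\Big)\le\frac C{\sqrt n}\sum_{j\ge0}\big((j+1)^2+\E|Q^\perp|^2\big)e^{-j^2/4}\le\frac C{\sqrt n}.
\]
This proves (c).
\end{proof}

\begin{proof}[Proof of Corollary \ref{Cor:one}]
Put $\beta_n=(c_n-nm)/\sqrt n$. In \eqref{eq:K=1} we have $t=n\lambda_n$ and
\[
\frac{m(s-t)}{\sqrt n}=\min\{0,\beta_n-\sqrt{\lambda_n}\,G_D\}-\min\{0,\beta_n\}\to V,
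\]
where we used that $\lambda=1$ if $\beta>-\infty$. Hence $(\widehat W_n-w_n)/\sqrt n$ converges to $\sqrt\lambda\,G_Y+\sqrt{1-\lambda}\,G'+V(a-b)/m$. All cells are positive on the segment from $b$ to $a$, so Theorem \ref{Thm:table} and the delta method give the stated limit.

The limit is linear in the Gaussian vectors unless $\beta\in\R$ and $\nabla h(a)\cdot(a-b)\ne0$. In that case it is the sum of $f(G_D)$ and an independent normal variable, where $f$ is continuous and piecewise linear with exactly one kink. The variable $G_D$ is non-degenerate by (B3). So $f(G_D)$ is not constant, and it is either bounded on one side or has Gaussian tails with two different variances. It is thus not normal. By Cram\'er's decomposition theorem, neither is the sum.

Under \eqref{eq:equal}, $\nabla h(a)\cdot(a-b)$ is the derivative of \eqref{eq:segment} at $\lambda=1$, namely
\[
(p_1-p_0)\sqrt{p(1-p)}\ \frac{\bar p(1-p_\theta)+p_\theta(1-\bar p)}{2(\bar p(1-\bar p))^{3/2}} .
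\]
This vanishes exactly when $p_0=p_1$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{Prop:sharp}]
Here $p_0=\frac34$, $p_1=m=\frac78$, $\Prob(\eta=1)=\frac38$ and $\Prob(\eta=2)=\frac14$. Drive both shops by the same infinite sequence $(I_k,\xi_k,\eta_k,\theta_k)$, and let $n\ge4$. The shops agree up to the first time $\rho$ at which at most one item is left. Let $\tau$ be the sell-out time for $q=0$.

With probability at least $\Prob(\eta=1\mid\eta>0)=\frac35$, exactly one item is left at time $\rho$. Then $\tau$ is the first $k>\rho$ with $\eta_k=1$, and the shop with $q=1$ has sold out by that time. Otherwise $\tau=\rho$. In either case, the visitors after $\tau$ contribute equally to both tables. Let $\Xi$ be the table for $q=1$ minus the table for $q=0$ at time $\tau$. Then $|\Xi|\le\tau-\rho$, so $\E|\Xi|^2\le C$. Moreover, $\E[\tau-\rho]\ge\frac35\cdot\frac83$.

The expression \eqref{eq:score} now equals $(2i-1)(2z-1)$. Its conditional mean for a visitor is the current difference of the two conversion rates. For $\rho<k\le\tau$, this difference is $-\frac38$ if $q=0$, and it is $\frac18$ or $0$ if $q=1$. Therefore
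\begin{equation}\label{eq:gap}
\E[\nabla h(b)\cdot\Xi]\ge\tfrac38\,\E[\tau-\rho]\ge\tfrac35 .
\end{equation}

Let $f(y)=e^{-y^2}$, and write $T_{[q]}$ for $T_n$ under the rule $q$. Outside an event of probability $O(1/n)$, we have $\tau\le n^{3/4}$ and both normalized tables lie in a small fixed ball around $b$. On the complement of this event, $\sqrt n\,|f(T_{[1]})-f(T_{[0]})|\le C|\Xi|$. The mean value theorem and uniform integrability give
\[
\sqrt n\,\E[f(T_{[1]})-f(T_{[0]})]=\E\big[f'(T_{[0]})\,\nabla h(b)\cdot\Xi\,\1_{\{\tau\le n^{3/4}\}}\big]+o(1).
\]
Now linearize $T_{[0]}$ by \eqref{eq:score}. By the law of large numbers, the visitors up to $\tau$ contribute $(p_1-p_0)/m+o_\Prob(1)=\frac17+o_\Prob(1)$. Those between $\tau$ and $n^{3/4}$ contribute $o_\Prob(1)$, since their terms are centered. Thus
\[
T_{[0]}=\frac17+\frac1{\sqrt n}\sum_{n^{3/4}<k\le n}(2I_k-1)(2\cdot\1_{\{\theta_k>0\}}-1)+o_\Prob(1).
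\]
The sum is independent of $\Xi\,\1_{\{\tau\le n^{3/4}\}}$, and $f'$ is bounded and Lipschitz. Hence
\[
\sqrt n\,\E[f(T_{[1]})-f(T_{[0]})]=\E f'(\tfrac17+\Normal)\;\E[\nabla h(b)\cdot\Xi]+o(1).
\]
The first factor is nonzero because $\E f(y+\Normal)=3^{-1/2}e^{-y^2/3}$. The second is bounded below by \eqref{eq:gap}. Since $|\E e^{-\chi^2_{[1]}}-\E e^{-\chi^2_{[0]}}|\le\dK(\chi^2_{[0]},\chi^2_{[1]})$, the proposition follows.
\end{proof}

\section{Conclusions}

Under (B1)--(B3), one approximation built from at most $K+1$ Gaussian vectors describes the chi-squared statistic at every stock level. Its error has the optimal order $n^{-1/2}$ when the demand has finite third moments. The noncentral law of \cite{BMM} is its limit for small stocks of one good. With several goods, small stocks and equal conversion rates after the last sell-out, the shift is a sum of conversion differences weighted by the lengths of the phases. When a good runs out close to the end of the experiment, the shift can remain random in the limit.

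Our constants are not explicit, and they depend on $K$ and on the demand laws. We have not treated a number of goods that grows with $n$, or replenishment during the test. The results describe the standard test; they do not by themselves provide a test of how the two versions would perform on separate inventories.

\end{document}
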